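# One Break Makes Cyclic Staffing NP-Hard to Within a Logarithmic Number of Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

When all shifts in an $m$-period cycle are unbroken, the smallest workforce equals the linear programming bound rounded up. We show that if the shifts are given as an explicit list and each may have one break, it is NP-hard to come within $\gamma\log m$ workers of the optimum, for some constant $\gamma>0$. This holds even if every shift pattern may start in any period and fills at least a quarter of the cycle. For such shifts, rounding the linear program wastes only $O(\log m)$ workers, so the bound is tight up to a constant factor.

The proof also gives a tight hardness result for Beck's three permutations problem. Given three permutations of $N$ elements, it is NP-hard to distinguish prefix discrepancy at most 2 from prefix discrepancy $\Omega(\log N)$.

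## 1. Introduction

A cyclic staffing problem consists of a cycle of $m\ge2$ periods, an integer demand $d_t\ge0$ for each period, and an explicit list of shifts, called the *menu*. Let $A$ be the 0-1 matrix whose columns are the shifts, and let $c\ge0$ be their costs. The problem is

$$\text{Minimize } cx\quad\text{subject to}\quad Ax\ge d,\quad x\ge0\text{ and integer}.\tag{1.1}$$

With unit costs, the objective is the size of the workforce. A shift with $b$ *breaks* is an interval of the cycle, called its *spread*, from which $b$ subintervals have been removed.

Veinott and Wagner [15] solved the noncyclic problem without breaks by network flows. Bartholdi, Orlin and Ratliff [3, Propositions 2.8 and 3.3] showed that, for any menu of unbroken shifts on a cycle, the smallest workforce is the value of the linear relaxation rounded up.

Shifts with breaks have long been treated by heuristics and integer programming [4, 14]. Bartholdi [2] proved NP-completeness for intermittently available workers, and gave a rounding method whose error depends on the number of runs of ones in the rows of $A$. Hochbaum and Levin [9] proved NP-hardness with one break per shift. These results leave open whether the rounding theorem survives approximately. If a few shifts suffice to cover the day once, can one always find a schedule within a constant number of workers of the optimum?

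We show that one cannot, unless P = NP. With one break, and shifts that fill at least a quarter of the cycle, the best polynomial-time guarantee is $\Theta(\log m)$ extra workers.

The question is tied to the discrepancy of permutations, surveyed in [1]. Bohus [5] showed that any three permutations of $N$ elements admit a two-coloring that balances every prefix to within $O(\log N)$. Newman, Neiman and Nikolov [11] disproved a conjecture of Beck by showing that this is tight, and Franks [8] simplified their proof. The example yields logarithmic lower bounds for methods that round a linear program [7, 11]. It does not limit algorithms that are measured against the integer optimum. Charikar, Newman and Nikolov [6] proved tight hardness of that kind for general set systems. We know of no earlier superconstant hardness for three permutations.

Section 2 gives the upper bounds, which adapt known rounding methods. Section 3 contains the main contribution, a reduction that turns infeasibility into a logarithmic error while using only three orderings. Section 4 applies it to staffing and to discrepancy. All logarithms are to base 2.

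## 2. The Integer Program and Rounding Techniques

Assume that (1.1) is feasible, and let $z^*$ be the value of its linear relaxation. Let $\kappa$ be the value of the relaxation when each positive demand is replaced by 1. Raising every positive demand by $L$ raises $z^*$ by at most $L\kappa$, so $\kappa$ is the natural unit of additive error. If costs are 1 and the menu contains all rotations of a shift with $k$ working periods, then $\kappa\le m/k$.

### Rounding with a Bounded Number of Breaks

Suppose each shift has at most $b$ breaks, and put $L=8(b+1)\lceil\log m\rceil$. The following procedure is Bohus's method [5] applied to (1.1).

**Algorithm A**

*Step 1.* Raise each positive demand by $L$, and find a basic optimal solution $x$ of the relaxation.

*Step 2.* Let $F$ be the set of shifts $j$ with $x_j$ fractional. If $|F|\le3$, round these components down and stop.

*Step 3.* A *change* at period $t\ge2$ is a shift $j\in F$ with $A_{tj}\ne A_{t-1,j}$. Mark period 1. Scan the other periods in order, marking a period whenever at least $8(b+1)$ changes have occurred since the last mark.

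*Step 4.* Consider the vectors $x'$ with $\lfloor x\rfloor\le x'\le\lceil x\rceil$ that give the same coverage as $x$ in each marked period. Replace $x$ by a cheapest vertex of this polytope, and return to Step 2.

**Proposition 2.1.** *Algorithm A finds, in polynomial time, a feasible schedule of cost at most $z^*+8(b+1)\lceil\log m\rceil\kappa$.*

*Proof.* After Step 1 the cost is at most $z^*+L\kappa$ and $|F|\le m$. The cost never increases afterwards.

A shift has at most $2(b+1)$ changes, so Step 3 marks at most $1+|F|/4\le|F|/2$ periods. The vertex in Step 4 has at most that many fractional components. Hence Step 4 is performed at most $\log m-1$ times.

Each row of $A$ differs from the most recent marked row in fewer than $8(b+1)$ columns of $F$, and each variable moves by less than 1. Thus Step 4 lowers the coverage of any period by less than $8(b+1)$. The final rounding lowers it by less than 3. The total loss is less than $L$. ∎

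### A Floating Break

One common type of menu admits a better bound.

**Proposition 2.2.** *Suppose every shift has one break, all spreads have the same length, and all breaks have the same length. Then a feasible schedule of cost at most $z^*+5\kappa$ can be found in polynomial time.*

*Proof.* Raise the positive demands by 5 and solve the relaxation. Order the shifts once by starting period and once by the first period of the break. The prefixes of these orders form two chains, and the incidence matrix of a union of two laminar families is totally unimodular [13]. We can therefore find a nonnegative integer vector, of no greater cost, in which every prefix sum is rounded up or down.

The coverage of a period is the number of shifts starting in a certain arc, minus the number of breaks starting in another arc. Each count is a signed sum of at most three prefix sums. Coverage thus falls by less than 6. Since it is an integer, it still meets the original demand. ∎

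## 3. Forcing Integrality with Three Orderings

A *block system* on a finite set $E$ consists of three *lines*, numbered 0, 1, 2. Each line is an ordered partition of $E$ into *blocks* of two or four elements. A *prefix* is the union of the first few blocks of a line. For a vector $x$ on $E$, write $x(P)=\sum_{e\in P}x_e$, and define the *excess* of $P$ as

$$\operatorname{ex}(P)=x(P)-|P|/2.$$

A nonnegative integer vector is *exact* if every block has excess 0. For $D\ge0$, it is *$D$-feasible* if

$$\operatorname{ex}(P)\ge-D\ \text{ for every prefix }P,\qquad\operatorname{ex}(E)\le D.$$

The prefix conditions are one-sided, as staffing constraints are.

**Lemma 3.1.** *It is NP-hard to decide whether a block system has an exact vector, even if all blocks of line 0 are pairs.*

*Proof.* Given quadruples of 0-1 variables, it is NP-complete to decide whether some assignment makes every quadruple sum to 2 [12]. Create two elements $o,\bar o$ for each occurrence of a variable, and let $\sigma$ permute the occurrences of each variable cyclically.

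Line 0 has the blocks $\{o,\bar o\}$, and line 1 has the blocks $\{\bar o,\sigma(o)\}$. For each quadruple, line 2 has the blocks $\{o_1,o_2,o_3,o_4\}$ and $\{\bar o_1,\bar o_2,\bar o_3,\bar o_4\}$. Order the blocks arbitrarily. Exact vectors correspond precisely to satisfying assignments. ∎

To make this instance resistant to errors of size $D$, we replace each element by many copies and use their average $\lambda$. The average is insensitive to small errors, but it need not be an integer. The next lemma restores integrality.

### Orders That Detect Every Fraction

Let $\|\lambda\|$ be the distance from $\lambda$ to the nearest integer. We use the recursive rotations of [11] and a potential like that of Franks [8]. Our tree is slightly unbalanced, so that one construction works for every $\lambda$.

**Lemma 3.2.** *Let $h\ge1$ and $S=(3^h-1)/2$. One can construct, in time polynomial in $S$, permutations $\pi_0,\pi_1,\pi_2$ of $\{1,\dots,S\}$ with the following property. Suppose $x\in\mathbb Z^S$, $\lambda\in\mathbb R$ and $\Delta\ge0$ satisfy*

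$$\sum_{s\le t}x_{\pi_\ell(s)}\ge\lambda t-\Delta\quad(\ell=0,1,2;\ 0\le t\le S),\qquad\sum_{s\le S}x_s\le\lambda S+\Delta.$$

*Then $\|\lambda\|\le18\Delta/h$.*

*Proof.* Put $a_g=(3^g-1)/2$, so that $a_0=0$ and $a_g=3a_{g-1}+1$. Build a ternary tree of sets in which each node of height $g$ has $a_g$ or $a_g+1$ elements. The root is $\{1,\dots,S\}$ and has height $h$. With $a=a_{g-1}$, split a node of height $g\ge1$ into children $v_0,v_1,v_2$ of sizes $(a,a,a+1)$ or $(a,a+1,a+1)$. The leaves are empty sets or singletons.

The order $\pi_\ell$ lists the children of every node as $v_\ell,v_{\ell+1},v_{\ell+2}$, with indices modulo 3. For a node $v$, let $s(v)=x(v)-\lambda|v|$. Let $p_\ell(v)$ be the sum of $x_e-\lambda$ over the elements listed before $v$ in order $\ell$. Define

$$Y(v)=\sum_{\ell=0}^2\bigl(2p_\ell(v)+s(v)\bigr).$$

Both $p_\ell(v)$ and $p_\ell(v)+s(v)$ are at least $-\Delta$. Hence $Y(v)\ge-6\Delta$ at every node, while $Y\le3\Delta$ at the root.

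Over the three orders, child $v_i$ is preceded twice by $v_{i-1}$ and once by $v_{i+1}$. Therefore

$$Y(v_i)-Y(v)=4s(v_{i-1})+2s(v_{i+1})+3s(v_i)-3s(v)=s(v_{i-1})-s(v_{i+1}).$$

These three differences sum to zero. Two of the children differ in size by one, so one difference lies in $\mathbb Z\pm\lambda$ and has absolute value at least $\|\lambda\|$. Some child thus has $Y(v_i)\le Y(v)-\|\lambda\|/2$.

Descending $h$ times gives $-6\Delta\le3\Delta-h\|\lambda\|/2$. ∎

### The Construction

Lemma 3.2 compares $x$ with the linear function $\lambda t$. We cannot write this function into the constraints, because $\lambda$ is part of the unknown solution. The block system must generate the function itself.

Start with a system on $J=\{1,\dots,n\}$ as in Lemma 3.1. Let $h$ be the least integer with $S=(3^h-1)/2\ge n^2$. Then $h\le n$ and $S=O(n^2)$.

The new set $E$ consists of nineteen *arrays* $X,R_0,\dots,R_{17}$. Each is a copy of $J\times\{1,\dots,S\}$, with elements written $X(j,t)$ or $R_i(j,t)$. Subscripts of $R$ are taken modulo 18, and line numbers modulo 3. Each line is a succession of *zones*. A zone is an ordered list of blocks whose union consists of whole arrays. There are four kinds.

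**Link zones.** For each $i$, line $i$ has a zone $L_i$ with blocks

$$\{R_i(j,t),\,R_{i+1}(j,t)\}.$$

They appear in lexicographic order of $(j,t)$ for even $i$, and in the reverse order for odd $i$. This places $R_i$ on lines $i-1$ and $i$. The zones below place it on line $i+1$.

**The doubling zone.** For each $j$, let $Q_j(1),\dots,Q_j(2S)$ be the list $R_3(j,1),\dots,R_3(j,S),R_9(j,1),\dots,R_9(j,S)$. Line 1 has a zone with blocks

$$\{R_0(j,t),\,R_6(j,t),\,Q_j(2t-1),\,Q_j(2t)\},$$

in lexicographic order of $(j,t)$.

**Comparison zones.** For $(i,\ell)=(11,0),(15,1),(13,2)$, line $\ell$ has a zone with blocks

$$\{X(j,\pi_\ell(t)),\,R_i(j,t)\}.$$

The blocks are grouped by $j$, with $t$ increasing in each group. The groups appear with $j$ decreasing on line 0, and with $j$ increasing on lines 1 and 2.

**Test zones.** Eleven arrays remain: those with odd subscripts $1,5,7,17$ and even subscripts $2,4,8,10,12,14,16$. Assign to each a line of the original system, so that every original line is assigned to at least one odd and one even array. If $R_i$ is assigned the line $(B_1,\dots,B_r)$, then line $i+1$ has a zone with blocks

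$$\{R_i(j,t):j\in B_k\},$$

in lexicographic order of $(k,t)$.

Every element of $E$ now occurs exactly once on each line. It remains to order the zones within the lines. We do so by weights.

**Lemma 3.3.** *The zones can be given distinct integer weights, independent of the instance, so that the weights of the three zones containing any array sum to zero.*

*Proof.* Give $L_i$ weight $w_i$, where

$$w_0=-w_{17},\quad w_3=-w_2,\quad w_6=-w_5,\quad w_9=-w_8,\quad w_{15}=-(w_{10}+\dots+w_{14}),$$

and the other thirteen $w_i$ are distinct powers of 3. Give the third zone containing $R_i$ the weight $-(w_{i-1}+w_i)$. This assigns the doubling zone weight 0 in all four cases. The three comparison zones have total weight $-(w_{10}+\dots+w_{15})=0$, as required for $X$.

Each weight is a combination of the thirteen powers with coefficients $0,\pm1$, and different combinations have different values. The doubling zone has no terms. Seventeen links have different signed single terms, and $L_{15}$ has five terms. The third zones of $R_{15}$ and $R_{16}$ have four and six terms. The other twelve zones have two terms each, on twelve different pairs of powers. ∎

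On each line, list the zones by decreasing weight. This completes the construction.

### Analysis of a Feasible Vector

Fix a $D$-feasible vector $x$ on $E$. All constants implied by $O(\cdot)$ below are absolute. A *segment* of a zone is a union of consecutive blocks.

**Lemma 3.4.** *Every zone has excess $O(D)$ in absolute value. Its initial segments have excess at least $-O(D)$, and its final segments have excess at most $O(D)$.*

*Proof.* Let a line have zones $Z_1,\dots,Z_r$ with weights $g_1>\dots>g_r$. Put $e_k=\operatorname{ex}(Z_1\cup\dots\cup Z_k)$. Then

$$\sum_k g_k\operatorname{ex}(Z_k)=\sum_{k<r}(g_k-g_{k+1})e_k+g_r\operatorname{ex}(E).$$

Add these identities for the three lines. The left side is zero by Lemma 3.3. On the right, $|\operatorname{ex}(E)|\le D$, each $e_k$ is at least $-D$, and the coefficients of the $e_k$ are fixed positive integers. Hence $|e_k|=O(D)$ for every $k$.

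All three claims follow by subtracting the excess of one prefix from that of another. ∎

Define $y_i(j,t)=x(R_i(j,t))$ for even $i$, and $y_i(j,t)=1-x(R_i(j,t))$ for odd $i$. Let $F_i(p)$ be the sum of $y_i$ over the first $p$ pairs $(j,t)$ in lexicographic order.

**Lemma 3.5.** *For all $i$ and $p$, $|F_i(p)-F_0(p)|=O(D)$.*

*Proof.* For even $i$, the first $p$ pairs index an initial segment of $L_i$, with excess $F_i(p)-F_{i+1}(p)$. For odd $i$, they index a final segment, with excess $F_{i+1}(p)-F_i(p)$. In both cases Lemma 3.4 gives $F_i(p)\ge F_{i+1}(p)-O(D)$. These eighteen inequalities form a cycle, which proves the claim. ∎

For each $j\in J$, let

$$\lambda_j=\frac1S\sum_{t=1}^S y_0(j,t)\ge0,\qquad u_j(t)=\sum_{s\le t}y_0(j,s)-\lambda_jt.$$

Since $u_j(0)=u_j(S)=0$, we may extend $u_j$ with period $S$. The doubling zone now supplies the linear bound that we need. The argument recalls Hyers's treatment of approximately additive functions [10].

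**Lemma 3.6.** *For all $j$ and $t$, $u_j(t)\ge-O(D)$.*

*Proof.* Put $p=(j-1)S$ and let $1\le t\le S$. The initial segment of the doubling zone ending at block $(j,t)$ has excess

$$F_0(p+t)+F_6(p+t)-F_3\bigl(p+\min(2t,S)\bigr)-F_9\bigl(p+\max(2t-S,0)\bigr).$$

By Lemma 3.5, this differs by $O(D)$ from $2u_j(t)-u_j(2t)$. Lemma 3.4 then gives

$$2u_j(t)\ge u_j(2t)-O(D).$$

Choose $t$ at which $u_j$ attains its minimum $\mu$. Then $2\mu\ge\mu-O(D)$, so $\mu\ge-O(D)$. ∎

The error here does not grow with $S$. This is what preserves the factor $h$ of Lemma 3.2.

**Lemma 3.7.** *For every $j$, $\|\lambda_j\|=O(D/h)$.*

*Proof.* Let $G(j)$ be the sum of $x$ over all $X(j',t)$ with $j'\le j$. In each comparison zone, groups $1,\dots,j$ together have excess $G(j)-F_0(jS)$, up to an error $O(D)$. These groups form an initial segment on line 1 and a final segment on line 0. By Lemma 3.4,

$$|G(j)-F_0(jS)|=O(D)\qquad(0\le j\le n).\tag{3.1}$$

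Hence, in each comparison zone, the groups preceding group $j$ have total excess $O(D)$ in absolute value. The first $t$ blocks of group $j$ therefore have excess at least $-O(D)$. With Lemmas 3.5 and 3.6, this gives

$$\sum_{s\le t}x\bigl(X(j,\pi_\ell(s))\bigr)\ge\lambda_jt+u_j(t)-O(D)\ge\lambda_jt-O(D)$$

for $\ell=0,1,2$. Also, (3.1) gives $\sum_t x(X(j,t))\le\lambda_jS+O(D)$. Now apply Lemma 3.2. ∎

**Theorem 3.8.** *There is a constant $\gamma_0>0$ for which it is NP-hard to distinguish, for a block system on $N$ elements, between the following cases.*

1. *There is an exact 0-1 vector.*
2. *There is no $(\gamma_0\log N)$-feasible vector.*

*Proof.* The construction takes polynomial time. It has $N=19nS$ elements, and $\log N=O(h)$.

Suppose the original system has an exact vector $\xi$. This is a 0-1 vector, because the blocks of line 0 are pairs. Give the value $\xi_j$ to all elements with index $j$ in $X$ and in the even arrays. Give the value $1-\xi_j$ to those in the odd arrays. Every new block then has excess zero.

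Conversely, let $x$ be $D$-feasible. For a line $(B_1,\dots,B_r)$ of the original system, put

$$\rho_k=\sum_{j\in B_1\cup\dots\cup B_k}\bigl(\lambda_j-\tfrac12\bigr).$$

By Lemma 3.5, $\sum_t y_i(j,t)$ is within $O(D)$ of $S\lambda_j$ for all $i$ and $j$. If $R_i$ tests this line, the initial segment belonging to $B_1,\dots,B_k$ therefore has excess within $O(nD)$ of $(-1)^iS\rho_k$. Both parities of $i$ occur, so Lemma 3.4 gives

$$|\rho_k|=O(nD/S)=O(D/h).$$

Let $\xi_j\ge0$ be an integer nearest to $\lambda_j$. Blocks have at most four elements, so Lemma 3.7 gives

$$\bigl|\xi(B_k)-|B_k|/2\bigr|\le|\rho_k|+|\rho_{k-1}|+4\max_j\|\lambda_j\|=O(D/h).$$

If $D=\gamma_0\log N$ with $\gamma_0$ small enough, the right side is less than 1. The left side is an integer, so it is zero. Thus $\xi$ is exact, and the theorem follows from Lemma 3.1. ∎

## 4. Applications

### A. Cyclic Staffing with One Break

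The hardness survives even if the schedule may be understaffed.

**Theorem 4.1.** *For every $\varepsilon>0$ there is $\gamma>0$ with the following property. Consider unit-cost problems (1.1) with demands at most $m$ and an explicit menu closed under rotation. Suppose every shift has at least $m/4$ working periods and one break, of length at most $\varepsilon m$. Then it is NP-hard to distinguish between the following cases.*

1. *Some schedule with $z^*$ workers meets all demands.*
2. *Every schedule with at most $z^*+\gamma\log m$ workers falls short by more than $\gamma\log m$ in some period.*

*Proof.* Take a block system from Theorem 3.8, with $N>2$ elements. Let line $\ell$ have $r_\ell\le N/2$ blocks. Let $P_{\ell,k}$ be the union of its first $k$ blocks, and let $b_\ell(e)$ be the index of its block containing $e$.

Fix an integer $q\ge\max(1,1/\varepsilon)$. Put $H=N^2$, $m=4qH$ and $W=N/2$, and number the periods $0,\dots,m-1$. For each element $e$, define the shift

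$$I_e=\bigl[\,0,\ qH+r_0-b_0(e)\,\bigr]\ \cup\ \bigl[\,(q+1)H+Nb_1(e),\ (q+2)H-b_2(e)\,\bigr].$$

It has more than $m/4$ working periods, and its break is shorter than $2H\le\varepsilon m$. The menu consists of all rotations of these shifts.

Give demand $W$ to the *peak* periods $0,H,\dots,qH$. For $1\le k\le r_\ell$, give demand $|P_{\ell,k}|/2$ to period $T_{\ell,k}$, where

$$T_{0,k}=qH+r_0-k,\qquad T_{1,k}=(q+1)H+Nk,\qquad T_{2,k}=(q+2)H-k.$$

The two prescriptions agree at $T_{0,r_0}=qH$. All other demands are zero.

Each $I_e$ covers every peak. Since $Nr_1+r_2<H$, it covers $T_{\ell,k}$ exactly when $e\in P_{\ell,k}$. Half a worker on each $I_e$ thus meets all demands, and period 0 requires $W$ workers. Hence $z^*=W$. Likewise, an exact vector gives a feasible schedule with $W$ workers.

Now take a schedule with at most $W+D$ workers and a shortage of at most $D$ in each period. Call a worker *regular* if that worker covers every peak. At most $2D$ workers miss a given peak, so at most $2(q+1)D$ are irregular.

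Represent each worker by one pair $(e,u)$ with $0\le u<m$, such that the worker covers $T$ exactly when $T+u\in I_e$ modulo $m$. Adding $H$ to a period in the second stretch of $I_e$ gives an idle period. Adding $H$ to a period in the first stretch does not reach the second. For a regular worker, $u,u+H,\dots,u+qH$ must therefore all lie in the first stretch. This forces $u<N$.

Such a worker covers $T_{\ell,k}$ only if $e\in P_{\ell,k}$:

- For $\ell=0$, the period $T_{0,k}+u$ can lie only in the first stretch, which requires $b_0(e)\le k-u$.
- For $\ell=1$, the period $T_{1,k}+u$ can lie only in the second stretch. This requires $Nb_1(e)\le Nk+u$, and hence $b_1(e)\le k$.
- For $\ell=2$, the period $T_{2,k}+u$ can lie only in the second stretch, which requires $b_2(e)\le k-u$.

Let $x_e$ count the regular workers represented with element $e$. Then

$$x(P_{\ell,k})\ge|P_{\ell,k}|/2-(2q+3)D,\qquad x(E)\le W+D.$$

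So $x$ is $(2q+3)D$-feasible. Since $m=4qN^2$, we can choose $\gamma$ so that $(2q+3)\gamma\log m\le\gamma_0\log N$. Taking $D=\gamma\log m$, the result follows from Theorem 3.8. ∎

These menus have $\kappa\le4$, so Algorithm A uses at most $z^*+64\lceil\log m\rceil$ workers. Unless P = NP, its additive error is within a constant factor of the best possible for this class.

### B. Equal Working Times, Spreads or Breaks

For shifts with one break, fixing any two of the working time, spread length and break length fixes the third. Proposition 2.2 then gives an error of at most $5\kappa$. Fixing only one of them does not suffice.

**Corollary 4.2.** *Consider unit-cost problems with one break per shift and $\kappa\le3$, whose menus need not be closed under rotation. For some $\gamma>0$, the two cases of Theorem 4.1 remain NP-hard to distinguish under any one of these restrictions: equal working times, equal spread lengths, or equal break lengths.*

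*Proof.* Use the preceding construction with $q=1$ and only the unrotated shifts $I_e$. The proof applies with $u=0$. Choosing one element from the first block of each line covers all periods of positive demand, so $\kappa\le3$.

The $H$ periods preceding period 0 have no demand. We may therefore extend any first stretch backward by fewer than $H$ periods without changing the problem.

Extending $I_e$ by $b_0(e)+Nb_1(e)+b_2(e)<H$ periods makes all working times equal. Extending it instead by $b_2(e)$ periods makes all spread lengths equal. In the latter case the idle interval outside the spread also has constant length. Regarding that interval as the break, and the former break as time off, gives the third case. ∎

**Remark 4.3.** The hard menus depend on the instance. We do not determine the best guarantee for a complete menu defined by a fixed work rule, such as all shifts with $k$ working periods in two stretches.

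### C. The Discrepancy of Three Permutations

The *prefix discrepancy* of a family of permutations is the minimum, over colorings $\chi$ with values $\pm1$, of the largest $|\chi(P)|$ over their initial segments $P$.

**Theorem 4.4.** *Given three permutations of $N$ elements, it is NP-hard to distinguish prefix discrepancy at most 2 from prefix discrepancy greater than $2\gamma_0\log N$.*

*Proof.* Turn each line of the system in Theorem 3.8 into a permutation by ordering the elements within blocks arbitrarily. If $x$ is an exact 0-1 vector, then $\chi=2x-1$ sums to zero on every block. Blocks have at most four elements, so every initial segment has imbalance at most 2.

Conversely, a coloring with all imbalances at most $2D$ gives the $D$-feasible vector $(1+\chi)/2$. ∎

Unless P = NP, the theorem is best possible in three respects:

- Two permutations always have prefix discrepancy 1 [1].
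- Discrepancy 1 can be recognized for any number of permutations. It requires opposite colors in positions $2i-1$ and $2i$ of each permutation, which is a test of bipartiteness.
- A coloring of three permutations with discrepancy $O(\log N)$ can always be found in polynomial time [5].
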